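\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\ee{\mathrm{e}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cN{\mathcal{N}}\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\title{Identifying Best Interventions:\\ Tight Gap Dependent Bounds under Sample and Cost Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advertising systems and biological networks, one often has to choose among $K$ known soft interventions at a node of a causal graph so as to maximize the mean of a downstream target, using $T$ samples and a limited cost budget. Sen, Shanmugam, Dimakis and Shakkottai bounded the probability of error with an exponent of order $T/(\bar H\log\log T)$, where $\bar H$ is built from the gaps and from pairwise divergences. They asked for a problem dependent lower bound. We prove the error bound $2K\exp(-cT/(H\Lambda))$ for a complexity $H$ that is always $O(\bar H/\log^3\bar H)$ and can be arbitrarily smaller. The factor $\Lambda$ is $O(\log^2H)$, and it is constant when $T=O(H\log K)$. The bound needs no overlap assumption and does not depend on the number of values of the intervened variables. The cost budget is met on every run. We complement it with a lower bound in terms of $H$ for every instance, and we determine which factors can replace $\log^2 H$. Finally, for every family of interventions, we characterize the error exponents attainable on convex classes of instances, up to constant factors in the budget and in the gaps.
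\end{abstract}

\section{Introduction}

A causal graph tells us which mechanisms of a system stay fixed when one of them is changed. Data gathered under one intervention can therefore be informative about another. In online advertising, the revenue of an untried scoring rule can be estimated from the logs of a deployed one \cite{bottou}. In biology, cheap perturbations of a network can inform us about expensive ones.

Sen et al.\ \cite{sen}, building on \cite{llr}, posed the resulting design problem as best arm identification. Each of $K$ arms is a known conditional distribution of a node $V$ given its parents $pa(V)$. The reward is a target $Y\in[0,1]$ lying in an unknown part of the graph. The learner has $T$ samples and an average cost budget $B$. Let $\Delta_k$ be the gap of arm $k$ from the best arm $k^*$, and let $\Delta$ be the smallest positive gap. For $\Delta\ge10/\sqrt T$, their main theorem bounds the probability of error by
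\begin{equation}\label{eq:sen}
2K^2\log_2\Big(\frac{20}{\Delta}\Big)\exp\Big(-\Theta\Big(\frac{T}{\bar H\log\log T}\Big)\Big),
\qquad
\bar H=\max_{k\ne k^*}\log_2^3\Big(\frac{10}{\Delta_k}\Big)\frac{(\sigma^*_k)^2}{\Delta_k^2}.
\end{equation}
Here $\sigma_k^*\ge1$ comes from a linear program over pairwise divergences, recalled in Appendix~\ref{sec:cmpsen}. They conjectured that a logarithm can be saved, and left open the existence of a problem dependent lower bound. We study the underlying question: \emph{given the interventions and their costs, how small can the probability of error be made as a function of the gaps?}

\subsection{Main Contributions}

\noindent{\bf (A Better Exponent on Every Instance)} We define a complexity $H$ that optimizes jointly over the allocation of samples and the clipping of importance weights. Our algorithm errs with probability at most $2K\exp(-cT/(H\Lambda))$, where $\Lambda\le\log^2(\ee H)$ (Theorem~\ref{thm:error}). On every instance this exponent exceeds the one in \eqref{eq:sen} by a factor $\Omega(\log\bar H\,\log\log T)$. Moreover, $H$ can stay bounded while $\bar H$ and the variance of the importance weights both diverge. A budget $T=O(H\log K)$ already gives error $1/K$, and the algorithm does not need to know $H$. Theorem~\ref{thm:regret} gives the corresponding simple regret bounds.

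\smallskip\noindent{\bf (Problem Dependent Lower Bounds)} For every instance, certifying the best arm at confidence $1-\delta$ takes $\Omega(H\log(1/\delta))$ samples once the gaps are divided by a constant. On the instance itself, $O(H\log(K/\delta))$ samples suffice (Theorem~\ref{thm:instance}). An exponent of order $T/(H\phi(H))$ is attainable for all families if and only if $\sum_\ell1/\phi(2^\ell)<\infty$ (Theorem~\ref{thm:price}).

\smallskip\noindent{\bf (A Characterization of Attainable Guarantees)} With a fixed budget, accuracy on one instance can be traded for accuracy on another. Given target exponents on finitely many convex classes of instances, one max--min value decides, up to constants, whether they can be met together (Theorem~\ref{thm:universal}). The statement holds at every $T$, and its overhead depends only on the number of classes.

\smallskip\noindent{\bf (Sampling by Duels)} The algorithm has no elimination phases. It runs many tests between convex hypotheses on one stream of samples. A credit rule enforces the cost budget on every run, however unequal the costs are, and loses only a constant factor in each test.

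\begin{remark}
Our upper and lower bounds match after the gaps are rescaled by a universal constant. Under weak overlap such a rescaling can change $H$ substantially. Proposition~\ref{prop:rho} gives a condition under which it does not. The results concern statistical efficiency: the algorithm solves a convex--concave problem exactly in each round, and we report no experiments.
\end{remark}

\subsection{Related Work}

Without information leakage, the standard fixed budget bound is that of Audibert et al.\ \cite{abm}. Carpentier and Locatelli \cite{cl} showed that its $\log K$ factor is necessary, and further obstacles to instance optimality appear in \cite{degenne,goldberger}. Komiyama et al.\ \cite{kth} bound the attainable exponents by a one-step oracle game and attain the value of a many-step game asymptotically. The value in Theorem~\ref{thm:universal} is a pairwise, squared-distance version of their one-step game.

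The model of \cite{sen} is also studied under the names \emph{mediator feedback} and \emph{post-action context}; see \cite{papini,eldowa} for cumulative regret. The closest identification result is due to Shahverdikondori et al.\ \cite{shah}. They find the optimal fixed confidence complexity as $\delta\to0$, for Gaussian rewards, finitely many contexts of positive probability, and no costs. Unknown context distributions are treated in \cite{abouei}. Non-asymptotic bounds based on optimal design are known for linear bandits \cite{fiez,katz} and contextual bandits \cite{li}. Balagopalan et al.\ \cite{bala} convert fixed confidence guarantees into fixed budget ones at a logarithmic loss. We compare with these results in Section~\ref{sec:guarantees}.

Several of our tools are borrowed. The deviation in Definition~\ref{def:sigma} is a modulus of continuity in the sense of Donoho \cite{donoho}. Ma et al.\ \cite{ma} showed that a bias--variance trade-off of this kind governs off-policy evaluation. Testing convex hypotheses through their closest points is classical; see \cite{gjn}. In the estimator of Appel and Kosoy \cite{ak}, each convex model bets from its projection of a common forecast, and our forecast step is a squared-loss form of that idea. Choosing the design by a saddle point follows \cite{ls,fkqr}, and related aggregation over sets of models appears in \cite{lwz}. The main additional steps here are the credit rule, the weighting of pairs of hypotheses with unequal exponents, and the exchange inequality in Lemma~\ref{lem:exchange}.

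\section{Problem Setting}

Let $X=(V,pa(V))$ take values in a finite or countable set $\cX$. Let $[K]=\{0,\dots,K-1\}$ with $K\ge2$. As in \cite{sen}, the distribution $P_k$ of $X$ under intervention $k$ is known, and these distributions are distinct. We do not assume that they have a common support. An intervention changes only the mechanism of $V$, so
\[
f(x)=\EE[Y\mid X=x]
\]
is the same under all arms. Nothing else is known about $f$. An \emph{instance} is an element of $\cF=[0,1]^{\cX}$, which is compact in the product topology.

The learner may replace $Y$ by a Bernoulli variable with mean $Y$, and our lower bounds use binary targets. We therefore assume $Y\in\{0,1\}$. There are then countably many histories, so no measurability questions arise.

\smallskip\noindent{\bf Bandit Setting:} In round $t\le T$ the learner picks an arm $I_t$ and observes $(X_t,Y_t)$, where $X_t\sim P_{I_t}$. Write $\langle w,h\rangle=\sum_xw(x)h(x)$. The mean of arm $k$ is $\mu_k(f)=\langle P_k,f\rangle$, and its gap is $\Delta_k=\max_i\mu_i(f)-\mu_k(f)$. When we speak of the best arm $k^*$, we assume that it is unique.

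\smallskip\noindent{\bf Cost Budget:} Arm $k$ costs $c_k$, and the total cost may not exceed $BT$. Number the arms so that $c_0$ is smallest; we need $B\ge c_0$. Put $b_k=(c_k-c_0)/(B-c_0)\in[0,\infty]$, with $0/0=0$. An algorithm is \emph{feasible} if $\sum_{t\le T}b_{I_t}\le T$ on every run. An arm with $b_k=\infty$ may be recommended but not played. The set of \emph{designs} is
\[
\cN=\Big\{\nu\in\mathbb R_+^K:\ \sum_k\nu_k=1,\ \sum_kb_k\nu_k\le1\Big\},
\]
with $0\cdot\infty=0$. Our lower bounds also cover algorithms that meet the cost budget only in expectation.

\smallskip\noindent{\bf Objectives:} For the recommended arm $\hat k$, the probability of error is $e(T,B)=\PP(\hat k\ne k^*)$ and the simple regret is $r(T,B)=\EE\Delta_{\hat k}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Main Results}

We first define the complexity, then describe the algorithm, and then state the guarantees. The theorems are proved in Appendix~\ref{sec:proofs}.

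\subsection{Definitions}

\noindent{\bf Measuring Information Leakage:} For a design $\nu$ and a set $\cA\subseteq\cF$, put
\[
q_\nu=\sum_k\nu_kP_k,\qquad \|h\|_\nu^2=\langle q_\nu,h^2\rangle,\qquad d_\nu(f,\cA)=\inf_{g\in\cA}\|f-g\|_\nu .
\]
A bounded perturbation $h$ of $f$ with $n\|h\|_\nu^2\le1$ is hard to detect from $n$ samples of $\nu$. We measure how far such a perturbation can move the difference of two means.

\begin{definition}\label{def:sigma}
For $n>0$ and a design $\nu$, the \emph{clipped deviation} between arms $i$ and $k$ is
\[
\sigma_{n,\nu}(i,k)=\sup\big\{\langle P_i-P_k,h\rangle:\ \|h\|_\infty^2+n\|h\|_\nu^2\le1\big\}.
\]
\end{definition}

By the Cauchy--Schwarz inequality, every $S\subseteq\cX$ satisfies
\begin{equation}\label{eq:clip}
\sigma_{n,\nu}(i,k)\le\sum_{x\in S}|P_i(x)-P_k(x)|+\Big(\frac1n\sum_{x\notin S}\frac{(P_i(x)-P_k(x))^2}{q_\nu(x)}\Big)^{1/2}.
\end{equation}
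The two terms bound the bias and the standard deviation of the importance sampling estimator of $\mu_i-\mu_k$ that discards the samples falling in $S$.

\begin{definition}\label{def:H}
For $\epsilon\ge0$, let $H(\epsilon)$ be the least $n\ge1$ for which some $\nu\in\cN$ satisfies
\[
16\,\sigma_{n,\nu}(k^*,i)\le\Delta_i+\epsilon\qquad\text{for all }i\in[K].
\]
Set $H(\epsilon)=\infty$ if there is no such $n$. The \emph{complexity} of the instance is $H=H(0)$.
\end{definition}

The complexity depends on $f$ only through the gaps. Taking $S=\emptyset$ in \eqref{eq:clip} gives
\begin{equation}\label{eq:rho}
H\le256\rho,\qquad\text{where}\quad\rho=\inf_{\nu\in\cN}\max_{i\ne k^*}\frac1{\Delta_i^2}\sum_x\frac{(P_{k^*}(x)-P_i(x))^2}{q_\nu(x)}\ \ge1.
\end{equation}

\noindent{\bf Duels:} The algorithm is organized around tests between two sets of instances.

\begin{definition}\label{def:duel}
A \emph{duel} $a$ consists of nonempty closed convex sets $\cA_a,\cB_a\subseteq\cF$, rates $0<\alpha_a\le\beta_a$, and a weight $p_a>0$. A finite list of duels with $\sum_ap_a\le1$ is \emph{separated} if for every $f_0\in\cF$ there is a $\nu\in\cN$ such that
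\[
\frac{d_\nu^2(f_0,\cA_a)}{\alpha_a}+\frac{d_\nu^2(f_0,\cB_a)}{\beta_a}\ge1\qquad\text{for all }a.
\]
\end{definition}

\subsection{Algorithm}

Algorithm~\ref{alg:duels} rejects one side of each duel. In every round it forms a common forecast $\hat f$, and each side predicts with its own element closest to $\hat f$. The score $Z$ of a side is its excess squared loss over the forecast. Duels in which neither side has a large score get large weights, and the design is chosen to make their sides disagree with the forecast. The learner earns one unit of credit per round and plays only arms that its credit $R_t$ can pay for.

\begin{algorithm}[ht]
\caption{Duels: rejects one side of each duel using $T$ samples.}\label{alg:duels}
\begin{algorithmic}[1]
\STATE Set $R_1=1$. For each duel $a$, set $\theta_a=\alpha_a/\beta_a$ and $Z^A_{a,0}=Z^B_{a,0}=\Gamma_{a,0}=0$.
\FOR{$t=1$ to $T$}
\STATE Let $\cN_t=\{\nu\in\cN:\ \sum_kb_k\nu_k\le1/4,\ \nu_k=0\text{ whenever }b_k>R_t\}$.
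\STATE Let $\gamma_{a,t}=(\alpha_a/8)\one\{R_t\ge4/\alpha_a\}$ and $\Gamma_{a,t}=\Gamma_{a,t-1}+\gamma_{a,t}$.
\STATE Let $\lambda_{a,t}=p_a\exp\big(\Gamma_{a,t}/32-(Z^A_{a,t-1}+\theta_aZ^B_{a,t-1})/8\big)$.
\STATE Find a saddle point $\big(\nu_t;\hat f,(f_a^A,f_a^B)_a\big)$ of
\begin{equation}\label{eq:saddle}
\max_{\nu\in\cN_t}\ \min_{\hat f\in\cF,\ f_a^A\in\cA_a,\ f_a^B\in\cB_a}\ \sum_a\lambda_{a,t}\Big(\|\hat f-f_a^A\|_\nu^2+\theta_a\|\hat f-f_a^B\|_\nu^2\Big).
\end{equation}
\STATE Play $I_t\sim\nu_t$, observe $(X_t,Y_t)$, and set $R_{t+1}=R_t-b_{I_t}+1$.
\STATE Set $Z^A_{a,t}=Z^A_{a,t-1}+\frac12\big[(Y_t-f_a^A(X_t))^2-(Y_t-\hat f(X_t))^2\big]$, and likewise $Z^B_{a,t}$.
\ENDFOR
\STATE In duel $a$, reject $\cB_a$ if $Z^B_{a,T}>\beta_aT/384+2\log(1/p_a)$. Otherwise reject $\cA_a$.
\end{algorithmic}
\end{algorithm}

To find the best arm, we use the following sets, for arms $j\ne k$ and $n>0$:
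\begin{align}
\cC_j&=\{f\in\cF:\ \mu_j(f)\ge\mu_i(f)\ \ \forall i\},\notag\\
\cE_{jk}(n)&=\big\{f\in\cC_k:\ \exists\nu\in\cN\ \ \forall i,\ \ 16\,\sigma_{n,\nu}(k,i)\le2\mu_k(f)-\mu_i(f)-\mu_j(f)\big\}.\label{eq:E}
\end{align}
The first set says that $j$ is optimal. The second says that $k$ is optimal and $H(\Delta_j)\le n$. Both are closed and convex (Lemma~\ref{lem:sigma}). Algorithm~\ref{alg:best} sets them against each other at several levels $n_\ell$, because the complexity is unknown.

\begin{algorithm}[ht]
\caption{Best intervention: takes finitely many levels $n_\ell>0$ and weights $\pi_\ell>0$ with $\sum_\ell\pi_\ell\le1$.}\label{alg:best}
\begin{algorithmic}[1]
\STATE For each $\ell$ and each $j\ne k$ with $\cE_{jk}(n_\ell)\ne\emptyset$, form the duel with $\cA=\cE_{jk}(n_\ell)$, $\cB=\cC_j$, both rates equal to $\alpha_\ell:=\pi_\ell/n_\ell$, and weight $\pi_\ell/K^2$.
\STATE Run Algorithm~\ref{alg:duels} on these duels.
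\STATE Let $s(j)$ be the largest rate of a duel that rejected $\cC_j$, or $0$ if there is none.
\STATE \textbf{return} an arm $\hat k$ minimizing $s(j)$.
\end{algorithmic}
\end{algorithm}

The \emph{default levels} are $n_\ell=2^\ell$ for $1\le\ell\le m:=\lfloor\log_2T\rfloor+1$, with weights
\[
\pi_\ell=\frac15\Big(\frac1m+\frac1{\ell^2}+\frac1{(1+|\ell-\ell_0|)^2}\Big),\qquad \ell_0=\Big\lfloor\log_2\frac{T}{\log2K}\Big\rfloor+1.
\]
These weights sum to less than one.

\subsection{Theoretical Guarantees}\label{sec:guarantees}

For $n\ge1$, define
\[
\Lambda(n)=\min\Big\{\log(\ee T),\ \log^2(\ee n),\ \log^2\Big(\ee+\frac{T}{n\log2K}\Big)\Big\},\qquad
\err(n)=2K\exp\Big(-\frac{c\,T}{n\Lambda(n)}\Big).
\]
Here $c$ is a sufficiently small universal constant, and $\err(\infty)=2K$.

\begin{theorem}[Probability of error]\label{thm:error}
Algorithm~\ref{alg:best} with the default levels is feasible. For every family of interventions, cost budget, instance and $T\ge1$,
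\[
e(T,B)\le2K\exp\Big(-\frac{c\,T}{H\Lambda(H)}\Big).
\]
More generally, $\PP(\hat k\ne k^*,\ \Delta_{\hat k}\ge\epsilon)\le\err(H(\epsilon))$ for every $\epsilon\ge0$.
\end{theorem}

\noindent{\bf Comparison with the result in \cite{sen}:} Proposition~\ref{prop:sen} shows that
\[
H\le C\min\big\{\sqrt{\bar H}/\Delta,\ \bar H/\log^3\bar H\big\}.
\]
Hence $H\Lambda(H)\le C\bar H/\log\bar H$. We save a logarithm in $\bar H$ on every instance, and we remove the factor $\log\log T$ and the condition $\Delta\ge10/\sqrt T$. The gain can be far larger, as the examples in Appendix~\ref{sec:cmpsen} show.

\smallskip\noindent{\bf Comparison with the results in \cite{shah,li,bala}:} Without costs, $2\rho$ is the asymptotic fixed confidence complexity found in \cite{shah}. The stopping threshold used there grows linearly in $|\cX|$. The elimination bounds of \cite{fiez,li}, which concern other sampling models, need order $\rho\log(1/\Delta)\log(K/\delta)$ samples up to doubly logarithmic terms. Carrying them over to our model and applying the reduction of \cite{bala}, with its generic tuning, would give an exponent of order $T/(\rho\log(1/\Delta)\log T)$. Theorem~\ref{thm:error} removes $\log(1/\Delta)$ and replaces $\log T$ by $\Lambda$. It also replaces $\rho$ by $H$, which can be arbitrarily smaller.

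\begin{theorem}[Simple regret]\label{thm:regret}
Let $U=\inf_{\nu\in\cN}\max_{i,k}\sum_x(P_i(x)-P_k(x))^2/q_\nu(x)$. For every $\epsilon\ge0$, the same algorithm satisfies
\[
r(T,B)\le\epsilon+\sum_{j:\Delta_j>\epsilon}\Delta_j\err(H(\Delta_j))
\qquad\text{and}\qquad
r(T,B)\le C\sqrt{\frac{U\log2K}{T}}.
\]
\end{theorem}

By Proposition~\ref{prop:sen}, the first bound improves each exponent in Theorem~2 of \cite{sen}. The second has the form of the gap independent bound of \cite{llr}, without a $\log T$ term.

We turn to lower bounds. An algorithm that always recommends the same arm is perfect on some instances, so a bound for a single instance needs a restriction. Allow the learner to abstain. Call it \emph{$\delta$-sound} if, for every $f\in\cF$, it names a suboptimal arm with probability at most $\delta$.

\begin{theorem}[Bounds for every instance]\label{thm:instance}
Fix the interventions, the costs, $T$, and $\delta\in(0,1/4)$.
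\begin{enumerate}
\item There is a feasible $\delta$-sound algorithm that names $k^*$ with probability at least $1-\delta$ on every instance with $T\ge768\,H\log(5K^3/\delta)$.
\item Let $f$ have complexity $H$. The instance $f^\flat=\frac12+\frac1{64}(f-\frac12)$ has the same best arm and gaps $\Delta_i/64$. If a $\delta$-sound algorithm names $k^*$ with probability at least $1/2$ on $f^\flat$, then $T\ge H\log(1/(4\delta))$.
\end{enumerate}
\end{theorem}

The remaining lower bounds hold for unrestricted algorithms.

\begin{theorem}[The remaining logarithms]\label{thm:price}
\leavevmode
\begin{enumerate}
\item Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing. Then $\sum_{\ell\ge0}1/\phi(2^\ell)<\infty$ if and only if there is a $c_\phi>0$ with the following property. Every family of interventions and cost budget admit algorithms, one for each $T$, such that on all instances with $H<\infty$,
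\[
\liminf_{T\to\infty}\frac1T\log\frac1{e(T,B)}\ge\frac{c_\phi}{H\phi(H)}.
\]
A factor in place of $\phi(H)$ that depends only on $K$ must be $\Omega(K)$.
\item For each $K\ge16$ there is a family with $K$ instances of a common complexity $H$, which can be taken arbitrarily large, such that the following holds. If $T\le2^{-14}H\log K$, every algorithm has $e(T,B)\ge1/2$ on one of these instances.
\end{enumerate}
The lower bounds use families with a common support and no costs.
\end{theorem}

Thus, in the exponent for large $T$, the factor $\log^2(\ee H)$ can be lowered to $\log^{1+\eta}(\ee H)$ for any $\eta>0$, but not to $\log(\ee H)$.

Our last theorem covers guarantees tailored to one family. A \emph{specification} is a list of $N$ triples $(\cD_a,k_a,\kappa_a)$. Here $\cD_a\subseteq\cF$ is nonempty, closed and convex, $k_a$ is the unique best arm throughout $\cD_a$, and $\kappa_a>0$ is a target exponent. We assume that the $k_a$ are not all equal, and we define
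\begin{equation}\label{eq:v}
v=\min_{f_0\in\cF}\ \max_{\nu\in\cN}\ \min_{a,a':\,k_a\ne k_{a'}}\Big(\frac{d_\nu^2(f_0,\cD_a)}{\kappa_a}+\frac{d_\nu^2(f_0,\cD_{a'})}{\kappa_{a'}}\Big).
\end{equation}

\begin{theorem}[Attainable guarantees]\label{thm:universal}
Fix any specification and any $T$.
\begin{enumerate}
\item There is a feasible algorithm with $e(T,B)\le4N^3\exp(-v\kappa_aT/768)$ for every $a$ and every $f\in\cD_a$.
\item For every algorithm there are $a$ and $f\in\cD_a$ such that $e(T,B)\ge\frac14\exp(-3v\kappa_aT)$ on the instance $\frac14+\frac12f$, whose gaps are half those of $f$.
\end{enumerate}
\end{theorem}

Appendix~\ref{sec:cmpall} applies this to an arbitrary bound that is monotone in the gaps. Up to constants, Algorithm~\ref{alg:duels} attains the exponent of any such bound that holds for any algorithm.

\section{Discussion and Future Work}

The clipped deviation describes how much a set of affordable interventions reveals about the difference between two others. It yields error bounds that improve \eqref{eq:sen} on every instance, together with lower bounds of the kind asked for in \cite{sen}. We leave three questions open.

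\smallskip\noindent{\bf Constant confidence:} For $\delta\le1/K$, the two parts of Theorem~\ref{thm:instance} have the same dependence on $\delta$ and $K$. For constant $\delta$ they differ by $\log K$. Some families require this factor, and we do not characterize which.

\smallskip\noindent{\bf Computation:} Problem \eqref{eq:saddle} involves $O(K^2\log T)$ functions on $\cX$. It is much larger than the linear program of \cite{sen}. An implementation whose running time does not depend on $|\cX|$ would be useful.

\smallskip\noindent{\bf Unknown parent marginals:} Like \cite{sen}, we take the distribution of $pa(V)$ as known. When it must be learned, the analogues of the sets \eqref{eq:E} need not be convex.

\appendix

\section{Variations of the Setting}

\noindent{\bf Several nodes, or a cut:} The proofs use only that $X$ is observed, that its distribution under each arm is known, and that $\EE[Y\mid X]$ does not depend on the arm. So $X$ may consist of several intervened nodes and their parents, or of a cut separating the interventions from $Y$. Hard interventions are allowed.

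\smallskip\noindent{\bf A changing downstream mechanism:} Suppose that an instance $f_t$ is chosen before each round as a function of the past. Only Lemma~\ref{lem:valid} uses the law of $Y_t$, and it does so one round at a time. Hence the error bound of Theorem~\ref{thm:error} still holds if every $f_t$ has best arm $k^*$ and complexity at most $H$.

\section{Interpretation of the Results}

\subsection{Comparison with \cite{sen}}\label{sec:cmpsen}

The divergence used in \cite{sen} equals $M_{ik}=\log\langle P_i,\exp(P_i/P_k)\rangle$. For a set of arms $\mathcal R$, they define
\[
\frac1{\sigma^*(\mathcal R)}=\max_{\nu\in\cN}\min_{i\in\mathcal R}\sum_k\frac{\nu_k}{M_{ik}}.
\]
The quantity $\sigma_l^*$ in \eqref{eq:sen} is $\sigma^*(\mathcal R_l)$ for a set $\mathcal R_l\supseteq\{i:\Delta_i\le\Delta_l\}$. Their simple regret bound uses, up to a constant factor,
\[
\bar H_j=\max_{l:\Delta_l\ge\Delta_j}\log_2^3(10/\Delta_l)\,(\sigma_l^*/\Delta_l)^2 .
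\]

\begin{proposition}\label{prop:sen}
For each $j\ne k^*$ with $\bar H_j<\infty$, we have $H(\Delta_j)\le C\min\{\bar H_j^{1/2}/\Delta_j,\ \bar H_j/\log^3\bar H_j\}$. The same inequality holds with $H,\bar H,\Delta$ in place of $H(\Delta_j),\bar H_j,\Delta_j$.
\end{proposition}

\begin{proof}
Jensen's inequality gives $M_{ik}\ge\sum_xP_i(x)^2/P_k(x)\ge1$. In particular $\sigma^*\ge1$. By Cauchy--Schwarz, $\langle P_i,h\rangle^2/M_{ik}\le\langle P_k,h^2\rangle$. Averaging over the optimal design $\nu$ for $\mathcal R$ gives
\begin{equation}\label{eq:harm}
\langle P_i,h\rangle^2\le\sigma^*(\mathcal R)\|h\|_\nu^2\qquad(i\in\mathcal R).
\end{equation}
This is the harmonic mean bound for mixtures known from multiple importance sampling \cite{papini}.

Group the arms with $\Delta_i\ge\Delta_j$ into shells $2^r\Delta_j\le\Delta_i<2^{r+1}\Delta_j$, for $r\ge0$. In each nonempty shell pick an arm $l$ of largest gap. Write $d_r=\Delta_l$ and $s_r=\sigma_l^*$, and let $\nu^r$ be the optimal design for $\mathcal R_l$. Set
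\[
n_r=4096\,s_r/d_r^2,\qquad n=\sum_rn_r,\qquad \nu=\sum_rn_r\nu^r/n .
\]
By \eqref{eq:harm}, every $i$ with $\Delta_i\le d_r$ satisfies $16\sigma_{n,\nu}(k^*,i)\le32\sqrt{s_r/n_r}=d_r/2$. Use the shell of $i$, or shell $0$ if $\Delta_i<\Delta_j$. This gives $16\sigma_{n,\nu}(k^*,i)\le\max\{\Delta_i,\Delta_j\}$. Hence $H(\Delta_j)\le n$, and also $H\le n$ when $\Delta_j=\Delta$.

The definition of $\bar H_j$ gives
\[
n\le C\bar H_j^{1/2}\sum_r\frac1{d_r\log_2^{3/2}(10/d_r)}.
\]
Since $\sum_r1/d_r\le2/\Delta_j$, the first bound follows. For the second, the shells with $d_r\ge\bar H_j^{-1/4}$ contribute at most $C\bar H_j^{3/4}$. If there are other shells, then $\Delta_j<\bar H_j^{-1/4}$, and they contribute at most $C\bar H_j^{1/2}/(\Delta_j\log^{3/2}\bar H_j)$. In that case $\sigma_j^*\ge1$ gives
\[
1/\Delta_j\le\bar H_j^{1/2}/\log_2^{3/2}(10/\Delta_j)\le C\bar H_j^{1/2}/\log^{3/2}\bar H_j ,
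\]
which completes the proof.
\end{proof}

\noindent{\bf Little leakage:} Take no costs, equal gaps and disjoint supports, so that $M_{ik}=\infty$ for $i\ne k$. Then $\sigma^*([K])=K$ and $\bar H\ge K^2/\Delta^2$. The uniform design in \eqref{eq:rho} gives $H\le512K/\Delta^2$.

\smallskip\noindent{\bf Weak overlap:} Let $0<\zeta\le\eta=1/128$, and take
\[
P_0=(\tfrac12,\tfrac12-\zeta,\zeta),\qquad P_1=(\tfrac14,\tfrac34-\eta,\eta),\qquad f=(1,0,0).
\]
Suppose that only arm $0$ can be played. The gap is $1/4$. Clipping the third point in \eqref{eq:clip} gives $\sigma_{n,\nu}(0,1)\le\eta+n^{-1/2}$, so $H\le128^2$. Both $\bar H$ and $\rho$ tend to infinity as $\zeta\to0$.

\subsection{Comparison with \cite{shah}}

With good overlap and small gaps, clipping gains only a constant.

\begin{proposition}\label{prop:rho}
Suppose that some $\nu^0\in\cN$ satisfies $P_k\le Wq_{\nu^0}$ for all $k$, and that $\rho\Delta\ge W$. Then $126\rho\le H\le256\rho$.
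\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:rho}. Let $\nu$ be a design attaining $H$, and put $\nu'=(\nu+\nu^0)/2$. For some $i\ne k^*$, the vector $w=P_{k^*}-P_i$ has $Q:=\sum_xw(x)^2/q_{\nu'}(x)\ge\rho\Delta_i^2$. The function $h=w/q_{\nu'}$ satisfies $\langle w,h\rangle=Q$, $\|h\|_\infty\le2W$ and $\|h\|_\nu^2\le2Q$. Therefore
\[
256Q^2\le\Delta_i^2(4W^2+2HQ).
\]
Since $W\Delta_i\le\rho\Delta_i^2\le Q$, we obtain $H\ge126Q/\Delta_i^2\ge126\rho$.
\end{proof}

Dividing all gaps by $s$ multiplies $\rho\Delta$ by $s$, so the second condition holds once the gaps are scaled down enough. Under both conditions, $f$ and $f^\flat$ have complexities of the same order. The two parts of Theorem~\ref{thm:instance} can then be compared on the single instance $f^\flat$.

\subsection{Comparison with other gap dependent bounds}\label{sec:cmpall}

For a particular family and very large $T$, a specialized bound can beat Theorem~\ref{thm:error} with its default levels. The bound of \cite{abm} for arms without leakage is an example. Theorem~\ref{thm:universal} recovers the exponent of every such bound.

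Write $\boldsymbol\Delta$ for the vector of gaps. Suppose that some algorithms satisfy
\[
e(T,B)\le A(T)\exp(-T\,G(\boldsymbol\Delta))
\]
for all $T$ and all instances, where $\log A(T)=o(T)$ and $G\ge0$ is nondecreasing in each positive gap. Fix an integer $L\ge1$. For each arm $k$, and each vector $d$ with $d_k=0$ and other entries in $\{1,2^{-1},\dots,2^{-L}\}$, take the class
\[
\{f:\mu_k(f)-\mu_i(f)\ge d_i\ \ \forall i\}\qquad\text{with target exponent }G(d/2).
\]
Drop the classes that are empty or have exponent zero. If the remaining classes share one best arm, that arm can be returned without sampling. Otherwise, part 2 of Theorem~\ref{thm:universal} with $T\to\infty$ forces $v\ge1/3$. Part 1 then gives, for every $T$ and every instance with $\Delta\ge2^{-L}$,
\[
e(T,B)\le4N^3\exp\big(-T\,G(\boldsymbol\Delta/4)/2304\big),\qquad N\le K(L+1)^{K-1}.
\]

\section{Proofs}\label{sec:proofs}

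We use the minimax theorem in the following form \cite{sion}. A continuous function on a product of two nonempty compact convex subsets of topological vector spaces has a saddle point if it is concave in one argument and convex in the other.

The maps $f\mapsto\mu_k(f)$ and $(\nu,f,g)\mapsto\|f-g\|_\nu^2$ are continuous, by dominated convergence. The set $\cN_t$ contains the point mass on arm $0$. So \eqref{eq:saddle} has a saddle point, and the extrema in \eqref{eq:v} are attained.

\subsection{The Clipped Deviation}

\begin{lemma}\label{lem:sigma}
The function $\sigma_{n,\nu}$ is a metric on $[K]$, and every bounded $h$ satisfies
\begin{equation}\label{eq:dual}
|\langle P_i-P_k,h\rangle|\le\sigma_{n,\nu}(i,k)\big(\|h\|_\infty^2+n\|h\|_\nu^2\big)^{1/2}.
\end{equation}
As a function of $n\nu\in\mathbb R_+^K$, the value $\sigma_{n,\nu}(i,k)$ is convex, continuous and nonincreasing in each coordinate. The sets $\cC_j$ and $\cE_{jk}(n)$ are compact and convex.
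\end{lemma}

\begin{proof}
By definition, $\sigma_{n,\nu}(i,k)$ is the dual norm of $P_i-P_k$ for the norm on the right of \eqref{eq:dual}. Since the $P_k$ are distinct, the first two claims follow. Also,
\[
\sigma_{n,\nu}(i,k)=\sup_{\|h\|_\infty=1}|\langle P_i-P_k,h\rangle|\Big(1+\sum_ln\nu_l\langle P_l,h^2\rangle\Big)^{-1/2}.
\]
Each function under the supremum is convex, nonincreasing and $1$-Lipschitz in $n\nu$ for the $\ell_1$ norm. The supremum inherits these properties. Hence the pairs $(f,\nu)\in\cC_k\times\cN$ satisfying the inequalities in \eqref{eq:E} form a compact convex set, and $\cE_{jk}(n)$ is its projection. The claim for $\cC_j$ is immediate.
\end{proof}

In particular, the minimum in Definition~\ref{def:H} is attained when it is finite.

\subsection{Scores and the Potential}

Fix a separated list of duels. Let $\EE_t$ denote expectation given the rounds before $t$. Under it, $X_t\sim q_{\nu_t}$. In round $t$, write $u_a^A=\hat f-f_a^A$, and let $z_a^A$ be the increment of $Z^A_a$. With all functions evaluated at $X_t$,
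\begin{equation}\label{eq:score}
z_a^A=u_a^A\,(Y_t-\hat f)+\tfrac12(u_a^A)^2=u_a^A\Big(Y_t-\frac{\hat f+f_a^A}2\Big).
\end{equation}
Thus $|z_a^A|\le|u_a^A|\le1$. The same notation and identities apply to the side $B$. We use the inequality $\ee^y\le1+y+y^2$ for $|y|\le1$.

\begin{lemma}\label{lem:valid}
If $f\in\cA_a$, then $\EE\exp(Z^A_{a,T}/2)\le1$. If $f\in\cB_a$, then $\EE\exp(Z^B_{a,T}/2)\le1$.
\end{lemma}

\begin{proof}
At the saddle point, $f_a^A$ minimizes $\|\hat f-\cdot\|_{\nu_t}^2$ over the convex set $\cA_a$. For $f\in\cA_a$, first-order optimality gives $\langle q_{\nu_t},u_a^A(f-f_a^A)\rangle\le0$. By \eqref{eq:score},
\[
\EE_tz_a^A=\langle q_{\nu_t},u_a^A(f-f_a^A)\rangle-\tfrac12\|u_a^A\|_{\nu_t}^2\le-\tfrac12\|u_a^A\|_{\nu_t}^2 .
\]
Hence $\EE_t\exp(z_a^A/2)\le1-\frac14\|u_a^A\|_{\nu_t}^2+\frac14\|u_a^A\|_{\nu_t}^2=1$. Iterating over $t$ proves the first claim. The second has the same proof.
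\end{proof}

The next lemma shows that the scores of the two sides cannot both stay small. Define
\[
W_{a,t}=p_a\exp\big(\Gamma_{a,t}/32-(Z^A_{a,t}+\theta_aZ^B_{a,t})/8\big).
\]

\begin{lemma}\label{lem:potential}
On every instance, $\EE\sum_aW_{a,T}\le1$.
\end{lemma}

\begin{proof}
Fix a round $t$, and let $\Phi_t$ be the value of \eqref{eq:saddle}. We first show that
\begin{equation}\label{eq:value}
\Phi_t\ge\sum_a\lambda_{a,t}\gamma_{a,t}.
\end{equation}
Let $\nu$ be the design given by Definition~\ref{def:duel} for $f_0=\hat f$. By Markov's inequality, $\nu$ gives mass at most $1/R_t$ to the arms with $b_k>R_t$. Form $\nu'$ by deleting that mass, dividing the rest by $4$, and placing all remaining mass on arm $0$. Then $\nu'\in\cN_t$, and
\[
\|h\|_{\nu'}^2\ge\tfrac14\big(\|h\|_\nu^2-1/R_t\big)\qquad\text{whenever }\|h\|_\infty\le1 .
\]
Separation and $\theta_a\le1$ give $\|u_a^A\|_{\nu'}^2+\theta_a\|u_a^B\|_{\nu'}^2\ge\frac14(\alpha_a-2/R_t)$. The right side is at least $\alpha_a/8$ when $R_t\ge4/\alpha_a$. The left side is always nonnegative, so it is at least $\gamma_{a,t}$. The design $\nu_t$ maximizes the objective of \eqref{eq:saddle} at the chosen functions, and \eqref{eq:value} follows.

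Next, $\hat f$ minimizes the objective over $\cF$. At every $x$ with $q_{\nu_t}(x)>0$, it therefore equals the weighted mean of the values $f_a^A(x)$ and $f_a^B(x)$, which lies in $[0,1]$. In other words,
\[
\sum_a\lambda_{a,t}\big(u_a^A(x)+\theta_au_a^B(x)\big)=0 .
\]
Put $y_a=z_a^A+\theta_az_a^B$ and $Q_a=u_a^A(X_t)^2+\theta_au_a^B(X_t)^2$. By \eqref{eq:score}, whatever the value of $Y_t$,
\[
\sum_a\lambda_{a,t}y_a=\tfrac12\sum_a\lambda_{a,t}Q_a .
\]
Also $|y_a|\le2$ and $y_a^2\le2Q_a$. Since $W_{a,t}=\lambda_{a,t}\ee^{-y_a/8}$, we get
\[
\sum_aW_{a,t}\le\sum_a\lambda_{a,t}\Big(1-\frac{y_a}8+\frac{y_a^2}{64}\Big)\le\sum_a\lambda_{a,t}\Big(1-\frac{Q_a}{32}\Big).
\]
Now $\EE_t\sum_a\lambda_{a,t}Q_a=\Phi_t$, so \eqref{eq:value} yields
\[
\EE_t\sum_aW_{a,t}\le\sum_a\lambda_{a,t}\Big(1-\frac{\gamma_{a,t}}{32}\Big)\le\sum_a\lambda_{a,t}\ee^{-\gamma_{a,t}/32}=\sum_aW_{a,t-1}.
\]
The lemma follows because $\sum_aW_{a,0}=\sum_ap_a\le1$.
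\end{proof}

\subsection{Meeting the Cost Budget}

\begin{lemma}\label{lem:credit}
Algorithm~\ref{alg:duels} is feasible. For each duel and on every instance,
\[
\PP(\Gamma_{a,T}<\alpha_aT/16)\le\exp(1-\alpha_aT/100).
\]
\end{lemma}

\begin{proof}
We always have $b_{I_t}\le R_t$, so $R_{t+1}\ge1$. Since $R_{T+1}=T+1-\sum_tb_{I_t}$, the algorithm is feasible.

All distances in Definition~\ref{def:duel} are at most $1$, so $\alpha_a\le2$. Put $L=6/\alpha_a$, so that $L\ge4/\alpha_a+1$. Let $J$ be the number of rounds $t\le T$ with $R_t<4/\alpha_a$. Earning one unit raises $\min\{R_t,L\}$ by $1$ in each such round, and never lowers it. Paying for $I_t$ lowers it by at most $\min\{b_{I_t},L\}$. This quantity stays in $[0,L]$, so
\[
J\le L+\sum_{t\le T}\min\{b_{I_t},L\}.
\]
We have $\EE_tb_{I_t}\le1/4$, and $\ee^y\le1+(\ee-1)y$ on $[0,1]$. Therefore
\[
\EE_t\exp\big(\min\{b_{I_t},L\}/L\big)\le1+\frac{\ee-1}{4L}\le\exp(0.43/L).
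\]
Hence $\EE\ee^{J/L}\le\exp(1+0.43T/L)$, and $\PP(J>T/2)\le\exp(1-0.07T/L)\le\exp(1-\alpha_aT/100)$. Finally, $\Gamma_{a,T}=\alpha_a(T-J)/8$.
\end{proof}

\begin{theorem}\label{thm:duels}
Run Algorithm~\ref{alg:duels} on a separated list. For each duel $a$,
\begin{align*}
\PP(\text{duel }a\text{ rejects }\cA_a)&\le4p_a^{-1}\exp(-\alpha_aT/768)&&\text{if }f\in\cA_a,\\
\PP(\text{duel }a\text{ rejects }\cB_a)&\le p_a\exp(-\beta_aT/768)&&\text{if }f\in\cB_a.
\end{align*}
\end{theorem}

\begin{proof}
The second bound follows from Lemma~\ref{lem:valid} and Markov's inequality. Now let $f\in\cA_a$. By H\"older's inequality and Lemmas~\ref{lem:valid} and~\ref{lem:potential},
\[
\EE\exp\Big(\frac{\Gamma_{a,T}}{40}-\frac{\theta_aZ^B_{a,T}}{10}\Big)
=\EE\Big[\Big(\frac{W_{a,T}}{p_a}\Big)^{4/5}\Big(\ee^{Z^A_{a,T}/2}\Big)^{1/5}\Big]\le p_a^{-4/5}.
\]
Suppose that $\cA_a$ is rejected and $\Gamma_{a,T}\ge\alpha_aT/16$. Then the exponent on the left is at least
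\[
\frac{\alpha_aT}{640}-\frac{\alpha_aT}{3840}-\frac15\log\frac1{p_a}=\frac{\alpha_aT}{768}-\frac15\log\frac1{p_a}.
\]
By Markov's inequality, this event has probability at most $p_a^{-1}\exp(-\alpha_aT/768)$. Add the bound of Lemma~\ref{lem:credit} and use $1+\ee\le4$.
\end{proof}

\subsection{One Design for All Scales of Gaps}

Elimination algorithms use a separate design for each scale of gaps, which costs a factor $\log(1/\Delta)$. The next lemma avoids that loss.

\begin{lemma}\label{lem:exchange}
For every $n>0$ and $f_0\in\cF$, there is a $\nu\in\cN$ such that
\[
d_\nu^2(f_0,\cE_{jk}(n))+d_\nu^2(f_0,\cC_j)\ge1/n
\]
for all $j\ne k$ with $\cE_{jk}(n)\ne\emptyset$.
\end{lemma}

\begin{proof}
Call $\omega=(j,k,f,g,\nu)$ a \emph{witness} if $j\ne k$, $g\in\cC_j$, $f\in\cC_k$, and the pair $(f,\nu)$ with $\nu\in\cN$ satisfies the inequalities in \eqref{eq:E}. For a design $\xi$, put
\[
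\Psi(\xi,\omega)=\|f-f_0\|_\xi^2+\|g-f_0\|_\xi^2 .
\]
This is linear in $\xi$. We claim that any two witnesses $\omega$ and $\omega'=(j',k',f',g',\nu')$ satisfy the exchange inequality
\begin{equation}\label{eq:exchange}
\Psi(\nu',\omega)+\Psi(\nu,\omega')\ge2/n .
\end{equation}

Let $S=\{j,k,j',k'\}$, and define the seminorm $\osc(h)=\max_{i,i'\in S}\langle P_i-P_{i'},h\rangle$. Put $D=\max\{\osc(f),\osc(f')\}$. By \eqref{eq:E}, every $i\in S$ satisfies
\[
\sigma_{n,\nu}(k,i)\le D/8\qquad\text{and}\qquad\sigma_{n,\nu'}(k',i)\le D/8 .
\]
Thus $S$ has diameter at most $D/4$ in both metrics. Also $D>0$, because $\sigma_{n,\nu}(k,j)>0$.

Suppose that \eqref{eq:exchange} fails. Then for each $u\in\{f,g,f',g'\}$ there is a $\xi\in\{\nu,\nu'\}$ with $\|u-f_0\|_\infty^2+n\|u-f_0\|_\xi^2\le3$. By \eqref{eq:dual},
\begin{equation}\label{eq:close}
\osc(u-f_0)\le\sqrt3\,D/4\qquad\text{for all }u\in\{f,g,f',g'\}.
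\end{equation}
Let $i$ and $i'$ be the arms of $S$ with the largest and the smallest mean under $f_0$. Every arm of $S$ is optimal for one of the four functions, so choose $u$ for which $i'$ is optimal. Then $\langle P_i-P_{i'},u\rangle\le0$, and
\[
\osc(f_0)=\langle P_i-P_{i'},f_0\rangle\le\langle P_i-P_{i'},f_0-u\rangle\le\sqrt3\,D/4 .
\]
Combining this with \eqref{eq:close} for $f$ and $f'$ gives $D\le\sqrt3\,D/2$. This contradicts $D>0$ and proves \eqref{eq:exchange}.

Now draw $\omega$ and $\omega'$ independently from any finitely supported distribution on witnesses. As in analyses of Thompson sampling \cite{rvr}, we respond with the design of an independent copy, that is, with $\bar\nu=\EE\nu'\in\cN$. By linearity and symmetry,
\[
\EE\Psi(\bar\nu,\omega)=\tfrac12\EE\big[\Psi(\nu',\omega)+\Psi(\nu,\omega')\big]\ge1/n .
\]
By the minimax theorem, any finitely many of the closed sets $\{\xi\in\cN:\Psi(\xi,\omega)\ge1/n\}$ have a common point. Since $\cN$ is compact, all of them do. That point is the required design.
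\end{proof}

\subsection{Putting It Together}

\begin{theorem}\label{thm:detailed}
Run Algorithm~\ref{alg:best} with any levels and weights. The algorithm is feasible, and the following hold for each level $\ell$.
\begin{enumerate}
\item If $f\in\cC_k$, then $\PP(s(k)\ge\alpha_\ell)\le\exp(-\alpha_\ell T/768)$.
\item If $H(\epsilon)\le n_\ell$, then with probability at least $1-(5K^3/\pi_\ell)\exp(-\alpha_\ell T/768)$,
\[
s(k^*)<\alpha_\ell\le s(j)\qquad\text{for all }j\ne k^*\text{ with }\Delta_j\ge\epsilon .
\]
On this event, none of these arms $j$ is returned.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $\cC_j$ is nonempty, since it contains the constant functions. The weights of the duels sum to at most one. Given $f_0$, let $\nu^\ell$ be the design from Lemma~\ref{lem:exchange} for $n=n_\ell$. Take $\sum_\ell\pi_\ell\nu^\ell$ and put any remaining mass on arm $0$. Under this design, the two squared distances of a duel of level $\ell$ sum to at least $\pi_\ell/n_\ell=\alpha_\ell$. So the list is separated, and Lemma~\ref{lem:credit} and Theorem~\ref{thm:duels} apply.

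For the first claim, sum the second bound of Theorem~\ref{thm:duels} over the duels with $\cB=\cC_k$ and rate at least $\alpha_\ell$.

For the second claim, let $j\ne k^*$ have $\Delta_j\ge\epsilon$. The condition $H(\epsilon)\le n_\ell$ and Lemma~\ref{lem:sigma} give $f\in\cE_{jk^*}(n_\ell)$. The corresponding duel rejects $\cC_j$, except with probability $(4K^2/\pi_\ell)\exp(-\alpha_\ell T/768)$. Take a union bound over $j$ and add the first claim for $k=k^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Write $n=H(\epsilon)$, $u=T/(n\log2K)$ and $\Lambda=\Lambda(n)\ge1$. If $u<1$ and $c\le1$, then $\err(n)\ge1$ and there is nothing to prove. Otherwise let $\ell=\lfloor\log_2n\rfloor+1$. Then
\[
n\le n_\ell\le2n,\qquad \ell\le\ell_0\le m,\qquad \ell_0-\ell\le1+\log_2u .
\]
Consequently $1/\pi_\ell\le5\min\{m,\ell^2,(2+\log_2u)^2\}\le C\Lambda$.

Put $x=T/(n\Lambda)$, so that $x\ge u/\Lambda$. Since $\Lambda^2\le\log^4(\ee+u)\le Cu$, we have $\Lambda\le Cx$. By Theorem~\ref{thm:detailed}, the probability $p$ in question satisfies
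\[
p\le CK^3x\,\ee^{-x/C}\le(2K)^{C'}\ee^{-x/C'}
\]
for a universal $C'\ge1$. As $p\le1$, we conclude that $p\le p^{1/C'}\le2K\exp(-x/C'^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Theorem~\ref{thm:error} gives $\PP(\hat k=j)\le\err(H(\Delta_j))$ for $j\ne k^*$. This proves the first bound.

For the second, assume $U<\infty$. All gaps are at most $\sqrt U$ by Cauchy--Schwarz. For $0<\epsilon\le\sqrt U$, inequality \eqref{eq:clip} gives $H(\epsilon)\le256U/\epsilon^2$. Let $\epsilon_0=16\sqrt{U\log(2K)/T}$. For $\epsilon_0\le\epsilon\le\sqrt U$, the quantity $u=T/(H(\epsilon)\log2K)$ is at least $(\epsilon/\epsilon_0)^2\ge1$. Since $u/\log^2(\ee+u)\ge c\sqrt u$ for $u\ge1$, Theorem~\ref{thm:error} gives
\[
\PP(\Delta_{\hat k}\ge\epsilon)\le\min\{1,(2K)^{1-c\epsilon/\epsilon_0}\}\qquad(\epsilon\ge\epsilon_0).
\]
Integrating over $\epsilon$ gives $r(T,B)\le C\epsilon_0$.
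\end{proof}

\subsection{Lower Bounds and Characterizations}

We use the standard change of measure argument \cite{kcg}.

\begin{lemma}\label{lem:change}
Fix an algorithm and $g,g'\in\cF$ with $g'(1-g')\ge1/6$ everywhere. Let $\nu\in\cN$ give the expected fractions of plays on the instance $g$. If an event $E$ has $\PP_g(E)\ge1/2$, then
\[
\PP_{g'}(E)\ge\tfrac14\exp\big(-12T\|g-g'\|_\nu^2\big).
\]
\end{lemma}

\begin{proof}
The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule,
\[
\mathrm{KL}(\PP_g\|\PP_{g'})=T\sum_xq_\nu(x)\,\mathrm{kl}(g(x),g'(x))\le6T\|g-g'\|_\nu^2 .
\]
By data processing, the left side is at least $\frac12\log(1/\PP_{g'}(E))-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
\emph{Part 1.} Run Algorithm~\ref{alg:best} with the single level $n_1=T/(768\log(5K^3/\delta))$ and $\pi_1=1$. Name an arm if it is the only one with $s(j)=0$, and abstain otherwise. The first claim of Theorem~\ref{thm:detailed} gives soundness. The second claim, with $\epsilon=0$, gives the probability of success.

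\emph{Part 2.} Let $\nu$ give the expected fractions of plays on $f^\flat$. Taking $h=f$ in \eqref{eq:dual} shows that $H>1$. Fix $1\le n<H$. Some arm $i$ has $16\sigma_{n,\nu}(k^*,i)>\Delta_i$. So there is an $h$ with
\[
\|h\|_\infty\le1,\qquad\|h\|_\nu^2\le1/n,\qquad\langle P_i-P_{k^*},h\rangle>\Delta_i/16 .
\]
The function $g'=f^\flat+h/4$ takes values in $[31/128,97/128]$, so $g'(1-g')\ge1/6$. Moreover $\mu_i(g')-\mu_{k^*}(g')>-\Delta_i/64+\Delta_i/64=0$. Apply Lemma~\ref{lem:change} to the event that $k^*$ is named. Soundness gives $\delta\ge\frac14\exp(-3T/(4n))$, so $T\ge n\log(1/(4\delta))$. Now let $n$ increase to $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Part 1, the sum is finite.} Let $\Sigma=\sum_{\ell\ge0}1/\phi(2^\ell)$. Use the levels $n_\ell=2^\ell$ for $1\le\ell\le m$, with $\pi_\ell=1/(\Sigma\,\phi(2^{\ell-1}))$. For large $T$ the level $\ell=\lfloor\log_2H\rfloor+1$ is present, and its rate is at least $1/(2\Sigma H\phi(H))$. Theorem~\ref{thm:detailed} gives the claim with $c_\phi=1/(1536\,\Sigma)$.

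\emph{Part 1, the converse.} We flip one arm at a time, as in \cite{cl}, in a family whose arms differ on events of geometrically decreasing probability. Let $\cX=[K]$, take no costs, and set
\[
P_l(x)=2^{-x-1}\big(\one\{x=l\}+1/K\big)\qquad(x\ge1).
\]
The remaining mass, which is at least $1/2$, lies on $x=0$. For $l\ge1$, the difference $P_l-P_0$ equals $2^{-l-1}$ at $l$, equals $-2^{-l-1}$ at $0$, and vanishes elsewhere.

Let $f^0(0)=1/2$ and $f^0(x)=1/4$ for $x\ge1$. For $i\ge1$, obtain $f^i$ from $f^0$ by setting $f^i(i)=3/4$. Its best arm is $i$, and its gaps are
\[
\Delta_0=2^{-i-3},\qquad\Delta_l=2^{-i-3}+2^{-l-3}\quad(l\ne0,i).
\]
To bound its complexity, take $n\nu_0=0$ and $n\nu_l=2^{16+2\min\{i,l\}-l}$ for $l\ge1$. Then $n\le2^{i+18}$. For $l\ge1$, inequality \eqref{eq:clip} gives
\[
\sigma_{n,\nu}(l,0)^2\le\frac{4^{-l-1}(2^{l+1}+2)}{n\nu_l}\le\frac{2^{-l}}{n\nu_l}=4^{-\min\{i,l\}-8}.
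\]
By the triangle inequality, $16\sigma_{n,\nu}(i,l)\le\Delta_l$ for every $l$. So $f^i$ has complexity at most $2^{i+18}$.

Now fix any algorithm, and let $\nu$ give its expected fractions of plays on $f^0$. Put $w_i=(\nu_i+1/K)/2$. Then $\sum_{i\ge1}w_i\le1$ and $\|f^0-f^i\|_\nu^2=2^{-i}w_i/4$. All but at most one $i$ have $\PP_{f^0}(\hat k\ne i)\ge1/2$. For these $i$, Lemma~\ref{lem:change} shows that the error on $f^i$ is at least $\frac14\exp(-3T2^{-i}w_i)$.

Let $E_i$ be the lower limit of $T^{-1}\log(1/e(T,B))$ on $f^i$. Pass to a subsequence of $T$ along which the same index $i_0$ is excluded. This gives
\[
\sum_{1\le i<K,\ i\ne i_0}2^iE_i\le3 .
\]
The assumed guarantee gives $E_i\ge c_\phi2^{-i-18}/\phi(2^{i+18})$. Hence $\sum_{1\le i<K}1/\phi(2^{i+18})\le1+3\cdot2^{18}/c_\phi$ for every $K$, and the series converges. If $\phi(H)$ is replaced by a number $\phi_K$, the same display gives $\phi_K\ge c_\phi(K-2)/(3\cdot2^{18})$.

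\emph{Part 2.} Let $\cX=\{-1,1\}^K$ and take no costs. For $0<\eta\le1/4$, set
\[
P_i(x)=2^{-K}(1+x_i/2),\qquad f^i(x)=\tfrac12+\eta x_i .
\]
On $f^i$ the best arm is $i$, and all other gaps equal $\eta/2$. By symmetry, these instances have the same complexity $H$. Since $q_\nu\ge2^{-K-1}$, we have $\sum_x(P_i(x)-P_j(x))^2/q_\nu(x)\le1$. So $H\le1024/\eta^2$ by \eqref{eq:rho}. Taking $h(x)=x_i$ in \eqref{eq:dual} shows that $H\to\infty$ as $\eta\to0$.

The divergence of the history under $f^i$ from the history under the constant instance $1/2$ is at most $4T\eta^2$. This is at most $\frac14\log K$ when $T\le2^{-14}H\log K$. By Fano's inequality, the average error over $i$ is at least $1-\frac14-\log2/\log K\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Part 1.} We may assume $v>0$. Order the classes so that $\kappa_1\le\dots\le\kappa_N$. For each $a<a'$ with $k_a\ne k_{a'}$, form the duel between $\cD_a$ and $\cD_{a'}$, with rates $v\kappa_a$ and $v\kappa_{a'}$ and weight $1/N^2$. By \eqref{eq:v}, this list is separated.

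Run Algorithm~\ref{alg:duels}. The classes that are never rejected all have the same best arm, because any two classes with different best arms meet in a duel. Return that arm, or any arm if no class survives. If $f\in\cD_a$, an error requires that one of fewer than $N$ duels rejects $\cD_a$. By Theorem~\ref{thm:duels}, each does so with probability at most $4N^2\exp(-v\kappa_aT/768)$.

\emph{Part 2.} Let $f_0$ attain the minimum in \eqref{eq:v}. Run the algorithm on $g=\frac14+\frac12f_0$, and let $\nu$ give its expected fractions of plays. Some pair $a,a'$ with $k_a\ne k_{a'}$ makes the sum in \eqref{eq:v} at most $v$. One of these two arms, say $k_a$, is returned with probability at most $1/2$ on $g$.

Choose $f\in\cD_a$ with $\|f-f_0\|_\nu^2\le v\kappa_a$, and put $g'=\frac14+\frac12f$. This instance has best arm $k_a$, takes values in $[1/4,3/4]$, and satisfies $\|g-g'\|_\nu^2\le v\kappa_a/4$. Lemma~\ref{lem:change}, applied to the event $\{\hat k\ne k_a\}$, shows that the error on $g'$ is at least $\frac14\exp(-3v\kappa_aT)$.
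\end{proof}

\end{document}
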